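# SHARP EXPONENTS AND COUNTEREXAMPLES FOR A ROBIN-ROBIN DOMAIN DECOMPOSITION METHOD WITH VANISHING INTERFACE PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robin-Robin method of Hou and Lee for elliptic boundary control weights the interface mismatch by $1/\sigma$ and the Robin data by $\delta$. Its limit $\delta\to0$, $\sigma\to\infty$ is studied on two adjacent squares or cubes, for coercive forms with bounded measurable coefficients and for targets attained at zero cost. In two dimensions, a sequence of parameters is proven to give $H^1$ convergence for all such problems if and only if $\liminf\log\sigma/\log(1/\delta)\ge1$. An $L^2$ error bound $O((\delta+1/\sigma)^{1/3})$ and an $H^1$ growth bound are derived, and their exponents are shown to be sharp over this class of problems. In three dimensions, every sequence of parameters is shown to fail for some problem, and no positive order of convergence in $\delta$ holds for the whole class.

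**Key Words.** Non-overlapping domain decomposition, boundary control, measurable coefficients, lower bounds, unique continuation.

## 1. Introduction

Optimization based domain decomposition methods treat the interface data as additional controls; see [4, 5]. Hou and Lee [6] combined this idea with the Robin conditions of Lions [9] to solve a Neumann boundary control problem with $L^\infty$ coefficients. For a target attained at zero cost, their Corollary 2.4 asserts weak $H^1$ convergence as $\delta\to0$ and $\sigma\to\infty$, that is, while the coupling of the subdomains is switched off. Half of their experiments use this regime. The assertion follows by comparison when the exact Robin data are square integrable. For $L^\infty$ coefficients they need not be, and we know of no earlier result for that case.

In this paper we settle that case for two adjacent squares, the configuration of the experiments in [6], and for two adjacent cubes. In the plane the convergence is strong when $\delta\sigma\ge1$, with $L^2$ error $O(\delta^{1/3})$. Coupling the subdomains more tightly, by $\sigma=\delta^{-\alpha}$ with $0<\alpha<1$, can make the states unbounded in $H^1$. In space no choice of parameters works for all coefficients. Our results concern the continuous problem. The examples are anisotropic and may depend on the sequence of parameters, and their ellipticity ratios grow as the extreme exponents are approached.

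The closest earlier estimates assume regular coefficients. Regularization error estimates for boundary control of the Laplace equation are given in [8]. Rüland and Salo [14] derive the cost of approximation by boundary data from quantitative unique continuation by a duality argument, which we borrow. The planar unique continuation that we use is classical; see [1, 2]. Our planar example starts from the radial stretching of Meyers [11]. Our spatial examples use the exchange of Fourier modes of Pliś [13] and Miller [12]; see also [7]. Those authors construct solutions that decay very fast, whereas we need solutions that decay very slowly and yet have small traces.

The paper is arranged as follows. In Section 2, we state the problem and prove the planar upper bounds. In Section 3, we prove matching lower bounds and characterize the convergent sequences of parameters. Finally, in Section 4, we construct the three dimensional counterexamples.

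## 2. The optimal control problem and its convergence in the plane

In this section, we recall the method and estimate its error in two dimensions.

**2.1. The model problem.** Let $d\in\{2,3\}$, let $y$ be the last coordinate, and let $\Omega=(0,1)^{d-1}\times(-1,1)$ with boundary $\Gamma$. The interface $\Gamma_0=\Omega\cap\{y=0\}$ divides $\Omega$ into an upper part $\Omega_1$ and a lower part $\Omega_2$. Put $\Gamma_i=\partial\Omega_i\setminus\Gamma_0$. We write $[\cdot,\cdot]_{\mathcal D}$ and $\|\cdot\|_{\mathcal D}$ for the inner product and norm of $L^2(\mathcal D)$, and $\|\cdot\|_0$, $\|\cdot\|_1$ for the $L^2$ and $H^1$ norms taken subdomain by subdomain. Let
$$a_i[u,v]=\int_{\Omega_i}A\nabla u\cdot\nabla v+(\mathbf b\cdot\nabla u)v+cuv,\qquad a=a_1+a_2 .$$
We call the coefficients *admissible* if they belong to $L^\infty$, $A$ is symmetric and uniformly positive definite, and each $a_i$ is coercive on $H^1(\Omega_i)$.

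Fix $\beta,\lambda>0$ and let $f\in L^2(\Omega)$. Controls $p_i\in L^2(\Gamma_i)$ and $g_i\in L^2(\Gamma_0)$ determine $u=(u_1,u_2)$ by
$$a_i[u_i,v]=[f,v]_{\Omega_i}+[p_i,v]_{\Gamma_i}+[q_i,v]_{\Gamma_0}\quad\forall v\in H^1(\Omega_i),\qquad q_i=\lambda^{-1}(g_i-u_i).\tag{2.1}$$
By coercivity, we may equally regard $q_i$ as the control. The method of [6] minimizes the functional $\mathcal E$ given by
$$2\mathcal E=\|u-U\|_0^2+\beta\|p\|_\Gamma^2+\frac1\sigma\Big(\|u_1-u_2\|_{\Gamma_0}^2+\lambda^2\|q_1+q_2\|_{\Gamma_0}^2\Big)+\delta\sum_{i=1}^2\|g_i\|_{\Gamma_0}^2 .$$
We assume throughout that $\delta+1/\sigma\le1$ and that the target is attained at zero cost, that is, $U\in H^1(\Omega)$ and
$$a[U,v]=[f,v]_\Omega\quad\forall v\in H^1(\Omega).$$
The whole domain optimal solution is then $(U,0)$. The minimizer of $\mathcal E$, called the *optimal solution* below, is a bounded linear function of $f$.

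Define $\mathcal F_i(v)=a_i[U,v]-[f,v]_{\Omega_i}$. This functional depends only on $v|_{\Gamma_0}$, and $\mathcal F_1=-\mathcal F_2$ on traces. The error $\tilde u=u-U$ satisfies
$$a_i[\tilde u_i,v]=[p_i,v]_{\Gamma_i}+[q_i,v]_{\Gamma_0}-\mathcal F_i(v)\quad\forall v\in H^1(\Omega_i).\tag{2.2}$$

In this section, constants and the sign $\lesssim$ depend only on $\beta$, $\lambda$ and the bounds in the definition of admissibility. Let $V=(2\min\mathcal E)^{1/2}$. Zero controls show that $V\lesssim\|f\|_0$. Since $\|u\|_1\lesssim\|f\|_0+\|p\|_\Gamma+\|g\|_{\Gamma_0}$, the optimal solution satisfies
$$\begin{gathered}\|\tilde u\|_0+\|p\|_\Gamma\lesssim V,\qquad\|u_1-u_2\|_{\Gamma_0}+\|q_1+q_2\|_{\Gamma_0}\lesssim\sigma^{1/2}V,\\ \|q_i\|_{\Gamma_0}\lesssim\|f\|_0+\delta^{-1/2}V\lesssim\delta^{-1/2}\|f\|_0 .\end{gathered}\tag{2.3}$$

The *adjoint state* with source $\psi\in L^2(\Omega_i)$ is the solution $\xi\in H^1(\Omega_i)$ of $a_i[v,\xi]=[\psi,v]_{\Omega_i}$ for all $v\in H^1(\Omega_i)$.

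**Lemma 2.1.** *Let $\gamma,C_*>0$. Suppose that $|\mathcal F_i(\xi)|\le C_*(\|\psi\|_0+\gamma^{-1}\|\xi\|_{\Gamma_0})$ for every adjoint state $\xi$ with source $\psi$. Then, with $p_i=0$, some $q_i$ gives $\|\tilde u_i\|_0+\gamma\|q_i\|_{\Gamma_0}\le2C_*$.*

PROOF: Let $q_i$ minimize $\|\tilde u_i\|_0^2+\gamma^2\|q_i\|_{\Gamma_0}^2$ and take $\psi=\tilde u_i$. The optimality condition is $\gamma^2q_i=-\xi$ on $\Gamma_0$. Setting $v=\xi$ in (2.2) yields
$$\|\tilde u_i\|_0^2+\gamma^2\|q_i\|_{\Gamma_0}^2=-\mathcal F_i(\xi)\le C_*(\|\tilde u_i\|_0+\gamma\|q_i\|_{\Gamma_0}).\qquad\square$$

For $0<r\le1$ and $v\in H^1(\Omega_i)$, put $S_r=\Omega_i\cap\{|y|<r\}$ and $\mathcal N_r(v)=\|\nabla v\|_{S_r}+r^{-1/2}\|v\|_{\Gamma_0}$. Integration in $y$ gives
$$\|v\|_{S_r}\lesssim r\,\mathcal N_r(v),\qquad\mathcal N_r(v)\lesssim\|v\|_1+r^{-1}\|v\|_0 .\tag{2.4}$$

**2.2. An estimate for the adjoint state.** Here $d=2$. Let $I\subset(0,1)$ be a dyadic interval of length $r\le1/4$, and let $I^*$ be its union with its neighbors in $(0,1)$. Put $Q=I\times(0,r)$ and $Q^*=I^*\times(0,2r)$. Let $H$ consist of the functions in $H^1(Q^*)$ that vanish on $\partial Q^*\cap\Omega_1$.

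**Lemma 2.2.** *For each $\epsilon>0$ there is $C_\epsilon$ such that all $\xi\in H^1(Q^*)$ satisfy*
$$\|\nabla\xi\|_Q\le\epsilon\|\nabla\xi\|_{Q^*}+C_\epsilon\big(r^{-1/2}\|\xi\|_{I^*}+\mathcal R\big),\qquad\mathcal R=\sup_{0\ne v\in H}\frac{[A\nabla\xi,\nabla v]_{Q^*}}{\|\nabla v\|_{Q^*}} .$$

PROOF: Scale to $r=1$, which leaves finitely many configurations. Subtracting the Galerkin projection of $\xi$ onto $H$, whose $H^1$ norm is $\lesssim\mathcal R$, reduces the claim to the case $\mathcal R=0$. If that case fails, there are uniformly elliptic $A_n$ and functions $\xi_n$ with $\mathcal R=0$ and
$$\|\nabla\xi_n\|_{Q^*}=1,\qquad\|\nabla\xi_n\|_Q\ge\epsilon,\qquad\|\xi_n\|_{I^*}\to0 .$$

Extended by zero, $A_n\nabla\xi_n$ is divergence free in $I^*\times(-2,2)$. It therefore has a stream function $\xi_n^*$ that vanishes for $y\le0$. The maps $F_n=\xi_n+i\xi_n^*$ are bounded in $H^1(Q^*)$ and satisfy $|DF_n|^2\le K\det DF_n$ with a fixed $K$. Jacobians converge as distributions along weakly convergent sequences in $H^1$, so a weak limit $F$ satisfies the same inequality.

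The trace of $F$ on $I^*$ is zero. Hence its extension by zero is quasiregular in $I^*\times(-2,2)$ and vanishes on an open set. By the Stoilow factorization [2, Chapter 5], $F=0$. Thus $\xi_n\to0$ in $L^2(Q^*)$, and Caccioppoli's inequality contradicts $\|\nabla\xi_n\|_Q\ge\epsilon$. □

**Theorem 2.3.** *Let $d=2$ and $0<r\le1$. Every adjoint state $\xi$ with source $\psi$ satisfies*
$$\mathcal N_r(\xi)\lesssim r\|\psi\|_0+r^{-1/2}\|\xi\|_{\Gamma_0}.$$

PROOF: We may take $i=1$. The adjoint equation gives $\mathcal R\lesssim r\|\psi\|_{Q^*}+\|\xi\|_{Q^*}$. Apply Lemma 2.2 with $\epsilon=1/16$, sum the squares over $I$, and use (2.4). For dyadic $r$ we obtain
$$\|\nabla\xi\|_{S_r}\le(\tfrac18+Cr)\|\nabla\xi\|_{S_{2r}}+C\big(r\|\psi\|_0+r^{-1/2}\|\xi\|_{\Gamma_0}\big).$$
The first factor is at most $1/4$ below a fixed scale. Iteration up to that scale gives
$$\|\nabla\xi\|_{S_r}\lesssim r^2\|\xi\|_1+\sum_{j\ge0}4^{-j}\big(2^jr\|\psi\|_0+r^{-1/2}\|\xi\|_{\Gamma_0}\big).$$
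Since $\|\xi\|_1\lesssim\|\psi\|_0$, the claim follows for dyadic $r$, and hence for all $r$. □

**2.3. Error estimates for the optimal solution.** We introduce
$$\rho=(\delta+1/\sigma)^{1/3},\qquad t=\min\{\delta^{1/3},(\delta\sigma)^{1/2}\},\qquad\tau=(\delta/t)^{1/2},\qquad\Lambda=\rho/\tau .$$
Note that $\tau=\max\{\delta^{1/3},(\delta/\sigma)^{1/4}\}$ and $t\le\tau\le\rho\le1$. For $\sigma=\delta^{-\alpha}$ we have
$$\Lambda\approx\delta^{-(3-\alpha)/12}\ \ (0<\alpha\le\tfrac13),\qquad\Lambda\approx\delta^{-(1-\alpha)/3}\ \ (\tfrac13\le\alpha\le1),\qquad\Lambda\approx1\ \ (\alpha\ge1).$$

**Theorem 2.4.** *Let $d=2$ and let the coefficients be admissible. There is $\theta\in(0,1/2]$, depending only on the ellipticity of $A$, such that the optimal solution satisfies*
$$\|u-U\|_0+\|p\|_\Gamma\lesssim V\lesssim\rho^{1+\theta}\|f\|_0,\qquad\|u-U\|_1\lesssim\Lambda\rho^{\theta}\|f\|_0 .$$

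PROOF: Let $\|f\|_0=1$. After even reflection in $\Gamma$, Meyers' theorem [11] bounds $U$ in $W^{1,s}(\Omega)$ for some $s>2$. Hence $\|U\|_{H^1(S_r)}\lesssim r^\theta$. Replacing $v$ by $(1-|y|/r)_+v$, which has the same trace, we find
$$|\mathcal F_i(v)|\lesssim r^\theta\mathcal N_r(v).\tag{2.5}$$

Put $\bar V=\rho^{1+\theta}$. By (2.5) and Theorem 2.3 with $r=\rho$, Lemma 2.1 applies with $\gamma=\rho^{3/2}$. It gives controls with $p=0$, $\|\tilde u\|_0\lesssim\bar V$ and $\|q_i\|_{\Gamma_0}\lesssim\rho^{\theta-1/2}$. The traces of $u_i$ obey the last bound too, so the interface terms of $\mathcal E$ are $\lesssim\rho^3\rho^{2\theta-1}$. Thus $V\lesssim\bar V$.

Now consider the optimal solution. Since $\delta^{1/2}\le\bar V$, (2.3) gives $\|q_i\|_{\Gamma_0}\lesssim\delta^{-1/2}\bar V$. With (2.5) this yields
$$|[q_i,v]_{\Gamma_0}-\mathcal F_i(v)|\lesssim\big((t/\delta)^{1/2}\bar V+t^\theta\big)\mathcal N_t(v)\lesssim\tau^{-1}\bar V\,\mathcal N_t(v).$$
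If $t=\delta^{1/3}$, then $t=\tau$. We take $v=\tilde u_i$ in (2.2), and (2.4) gives $\mathcal N_t(v)\lesssim\|\tilde u\|_1+\tau^{-1}\bar V$.

If $t=(\delta\sigma)^{1/2}$, we take $v(x,y)=\tilde u_1(x,y)-\tilde u_2(x,-y)$ and obtain from (2.2)
$$a[\tilde u,\tilde u]=[p,\tilde u]_\Gamma+[q_1+q_2,\tilde u_2]_{\Gamma_0}+[q_1,v]_{\Gamma_0}-\mathcal F_1(v).$$
Here $\sigma^{1/2}\le(\sigma/t)^{1/2}=\tau^{-1}$. So (2.3) gives the same bound for $\mathcal N_t(v)$, and also $\|q_1+q_2\|_{\Gamma_0}\lesssim\tau^{-1}\bar V$.

In both cases $\|\tilde u\|_1^2\lesssim\tau^{-1}\bar V(\|\tilde u\|_1+\tau^{-1}\bar V)$, which proves the second estimate. □

## 3. Lower bounds in the plane

In this section, we show that neither $\rho$ nor $\Lambda$ can be improved by a power of $\delta$ independent of the coefficients. We denote by $u^n$ the optimal state for $(\delta_n,\sigma_n)$.

**Theorem 3.1.** *Let $d=2$, $\delta_n\to0$, $\sigma_n\to\infty$ and $\eta>0$. Each of the following holds for some admissible coefficients with $\mathbf b=0$ and some $f\in L^2(\Omega)$:*
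$$\text{(a)}\ \ \limsup_{n\to\infty}\frac{\|u^n-U\|_0}{\delta_n^\eta\,\rho_n}=\infty,\qquad\qquad\text{(b)}\ \ \limsup_{n\to\infty}\frac{\|u^n\|_1}{\delta_n^\eta\,\Lambda_n}=\infty .$$

The proof occupies Sections 3.1–3.3. In all our examples $\mathbf b=0$ and $c$ is the indicator function of $\{|y|>1/2\}$. We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

Choose infinitely many disjoint discs in $\Omega\cap\{|y|<1/2\}$ centered on $\Gamma_0$, and let $A$ be the identity outside them. Fix $0<\nu<\min\{1/12,\eta/13\}$. For each disc and infinitely many $n$, we shall choose $A$ in the disc, with ellipticity depending only on $\nu$, and $f\neq0$ such that
$$\|\tilde u\|_0\gtrsim\delta^{13\nu}\rho\,\|f\|_0\quad\text{for (a)},\qquad\|u\|_1\gtrsim\delta^{6\nu}\Lambda\|f\|_0\quad\text{for (b)}.\tag{3.1}$$
The constants may depend on $\nu$ and on the disc, but not on $n$ or on the choices made in the other discs.

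This suffices. Taking a sufficiently large $n$ for each disc gives one coefficient for which the linear maps sending $f$ to $(u^n-U)/(\delta_n^\eta\rho_n)$, respectively $u^n/(\delta_n^\eta\Lambda_n)$, have unbounded norms. The uniform boundedness principle then supplies $f$. We omit the index $n$ and assume that it is large.

**3.1. The coefficient and the target.** Write the disc as $|z|<3r_0$ with $z=x+iy$. For a map $\Psi$ and a matrix field $B$, let $\Psi^*B=\det(D\Psi)\,D\Psi^{-1}(B\circ\Psi)D\Psi^{-T}$. Composition with $\Psi$ takes solutions for $B$ to solutions for $\Psi^*B$. It preserves energies and pulls back fluxes as measures.

We first work in an auxiliary $w$-plane. Fix a real $\varphi\in C_c^\infty(\{1<|w|<2\})$ with $|\nabla\varphi|\le1/2$ that is not identically zero on the interval $(1,2)$. For $R\ge2$ and $0\le\mu\le1$ put
$$h(w)=\varphi(w)+\mu\varphi(w/R),\qquad\Psi(w)=w+h(w).$$
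Then $\Psi$ is a bi-Lipschitz diffeomorphism of the upper half-plane. Let $B=\Psi^*\mathrm{Id}$ there, and $B=\mathrm{Id}$ in the lower half-plane. The functions $X_1=\operatorname{Re}\Psi$ and $X_2=\operatorname{Re}w$ are solutions in the upper and lower half-planes respectively. Both have zero flux on $\mathbb R$, and $X_1-X_2=h$ there.

By the Lax–Milgram lemma, there is a solution $W$ of $\operatorname{div}B\nabla W=0$ in $\mathbb R^2$ with $\|\nabla(W-\operatorname{Re}w)\|_{\mathbb R^2}\lesssim1$. The derivatives of $B$ in each half-plane are bounded independently of $R$ and $\mu$. Hence local regularity for transmission problems [10, Chapter 4] gives $|\nabla W|\lesssim1$. Normalize $W(0)=0$, and let $k^*$ be the flux of $W$ out of the upper half-plane, so that $|k^*|\lesssim1$.

Testing with $W-\operatorname{Re}w$ and with $h$ shows that the energies of $W-X_1$ and $W-X_2$ in their half-planes add up to $-\int k^*h$. On $(-2,2)$ the traces of these two functions differ by the nonconstant function $\varphi$. The trace and Poincaré inequalities therefore give
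$$-\int_{\mathbb R}k^*h\gtrsim1 .\tag{3.2}$$

We now define
$$\Phi(z)=\Big(\frac{|z|}{\delta^2}\Big)^{\nu}\frac z{|z|},\qquad A=\Phi^*B,\qquad U=\chi(|z|/r_0)\,W\circ\Phi .$$
Our choices of $R$ will satisfy $2R\le\Phi(r_0)$. Where $|\Phi|\ge2R$, the matrix $A$ is constant and diagonal in the polar frame, so radial cutoffs there create no flux on $\Gamma_0$. Hence $f=-\operatorname{div}A\nabla U$ is supported in $r_0\le|z|\le2r_0$, and $\|f\|_0+\sup|U|\lesssim\delta^{-2\nu}$. The functional $\mathcal F_1$ is integration against
$$q^*(x)=\chi(|x|/r_0)\,\Phi'(x)\,k^*(\Phi(x)).$$

**Lemma 3.2.** *If $\Phi(r)\ge2R$ and $2r\le r_0$, then the optimal solution satisfies*
$$1\lesssim\Phi(r)\big(r^{-1}\|\tilde u\|_0+r^{1/2}\|q_1+q_2\|_{\Gamma_0}\big)+\mu\|u_1\|_1 .\tag{3.3}$$

PROOF: The functions $\xi_i=\chi(|z|/r)X_i\circ\Phi$ vanish on $\Gamma$. They are adjoint states whose sources satisfy $\|\psi_i\|_0\lesssim\Phi(r)/r$, and $\|\xi_2\|_{\Gamma_0}\lesssim\Phi(r)r^{1/2}$. Adding the equations (2.2) gives
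$$-\int k^*h=\sum_{i=1}^2[\psi_i,\tilde u_i]_{\Omega_i}-[q_1+q_2,\xi_2]_{\Gamma_0}-[q_1,\varphi\circ\Phi]_{\Gamma_0}-\mu[q_1,\varphi(\Phi/R)]_{\Gamma_0}.$$
The support of $\varphi\circ\Phi$ has diameter $\lesssim\delta^2$. By (2.3), the third term is therefore $O(\delta^{1/2-2\nu})$ and tends to zero. The function $\varphi(\Phi/R)$ has bounded energy and is supported where $f=0$. By (2.1), the last term is $O(\mu\|u_1\|_1)$. Now use (3.2). □

**3.2. Proof of Theorem 3.1(a).** Take $\mu=0$, $R=2$ and $r=\rho\delta^{9\nu}$. Then $r\to0$, $\Phi(r)\to\infty$ and $\Phi(r)\le\delta^{-2\nu}$. Since $\min\{\sigma,1/\delta\}\le2\rho^{-3}$, Theorem 2.4 and (2.3) give $\|q_1+q_2\|_{\Gamma_0}\lesssim\rho^{-1/2}\delta^{-2\nu}$. The corresponding term of (3.3) is $O(\delta^{\nu/2})$. Hence
$$\|\tilde u\|_0\gtrsim r/\Phi(r)\ge\rho\delta^{11\nu}\gtrsim\rho\delta^{13\nu}\|f\|_0 .\qquad\square$$

**3.3. Proof of Theorem 3.1(b).** If $\Lambda_n<\delta_n^{-4\nu}$ infinitely often, then (b) holds for any $f\neq0$, because $u^n\to U$ in $L^2$. So assume $\Lambda\ge\delta^{-4\nu}$, and set
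$$R=\Phi(t),\qquad R'=\Phi(\rho),\qquad\varepsilon=R/R'^2,\qquad M=\Lambda\varepsilon,\qquad\mu=1/M .$$
Then $R\to\infty$, $M\ge R$ and $R/R'\le\Lambda^{-\nu}\to0$. We shall construct controls which show that $V\lesssim\varepsilon\rho$. They remove the flux of $U$ from $|x|<t$ and cancel the far field of this change.

Fix an integer $l_0\ge2/\nu$. Let $k=-k^*$ on $(-R,R)$ and $k=0$ outside $(-R,2R)$. Choose $k$ on $(R,2R)$ so that
$$\int k(s)s^l\,ds=0\quad(0\le l\le l_0),\qquad\int kh=0 .$$
For the function $Rk(Rs)$ on $(1,2)$, these conditions prescribe moments of size $O(R)$ against $s^l$ and of size $O(M)$ against $\varphi$. These fixed functions are linearly independent, so we can arrange that $|k|\lesssim M/R$.

The moments $\int kX_1^l=\int k\,((s+h)^l-s^l)$ vanish for $l=0,1$. For $2\le l\le l_0$ they are $O(1+M\mu R^{l-1})=O(R^{l-1})$, and $R^{l-1}/R'^l\le\varepsilon$. Hence there is $\hat k$ supported in $[R',2R']$ with
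$$|\hat k|\lesssim\varepsilon/R',\qquad\int(k+\hat k)X_1^l=0\quad(0\le l\le l_0).$$
Take the controls
$$p=0,\qquad q_2=-q^*-\Phi'\,k\circ\Phi,\qquad q_1=-q_2+\Phi'\,\hat k\circ\Phi .$$
They vanish for $|x|<t$. Since $\Phi'(x)=\nu\Phi(x)/x$, we have
$$\|q_2\|_{\Gamma_0}^2\lesssim M^2/t,\qquad\|q_1+q_2\|_{\Gamma_0}^2\lesssim\varepsilon^2/\rho .$$

To estimate the states, consider
$$P_1(w)=-\frac1\pi\int(k+\hat k)(s)\log|\Psi(w)-X_1(s)|\,ds,\qquad P_2(w)=\frac1\pi\int k(s)\log|w-s|\,ds .$$
These are solutions in the two half-planes with outward fluxes $k+\hat k$ and $-k$. Both $k$ and $\hat k$ have mean zero. So the contributions of $k$ are $O(M)$ for $|w|\le4R$, and that of $\hat k$ is $O(\varepsilon)$ for $|w|\le4R'$.

For $|w|\ge4R$ we have $\Psi(w)=w$, and we expand the logarithms in powers of $1/w$. The contributions of $k$ are then $O(R|w|^{-2}+M(R/|w|)^{l_0})$, where $R|w|^{-2}=\varepsilon(R'/|w|)^2$. For $|w|\ge4R'$ the vanishing moments give $|P_i|\lesssim M(R/|w|)^{l_0}+\varepsilon(R'/|w|)^{l_0}$, and the same bound holds for $|w||\nabla P_i|$. Altogether,
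$$|P_i(\Phi(z))|\lesssim M\,\omega(|z|/t)+\varepsilon\,\omega(|z|/\rho),\qquad\omega(r)=\min\{r^{-2\nu},r^{-2}\}.$$
Moreover, $\chi(|z|/r_0)P_i\circ\Phi$ solves (2.2) up to a source of $L^2$ norm $O(Mt^2+\varepsilon\rho^2)$. Thus these controls give
$$\|\tilde u\|_0^2\lesssim M^2t^2+\varepsilon^2\rho^2,\qquad\|\tilde u_i\|_{\Gamma_0}^2\lesssim M^2t+\varepsilon^2\rho .$$
Each of $t^2$, $t/\sigma$ and $\delta^{1-4\nu}$ is at most $\delta/t=\tau^2$. Therefore
$$V^2\lesssim M^2(t^2+t/\sigma+\delta/t)+\varepsilon^2\rho^2+\delta^{1-4\nu}\lesssim M^2\tau^2+\varepsilon^2\rho^2=2\varepsilon^2\rho^2 .$$

We return to the optimal solution. Since $\rho/\delta^{1/3}\ge\Lambda\to\infty$, we have $\sigma\le2\rho^{-3}$. By (2.3), the first term of (3.3) with $r=\rho$ is $O(R'\varepsilon)=O(R/R')$, which tends to zero. Hence
$$\|u_1\|_1\gtrsim M\ge\Lambda\delta^{4\nu}\gtrsim\Lambda\delta^{6\nu}\|f\|_0 .\qquad\square$$

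**Corollary 3.3.** *Let $d=2$, $\delta_n\to0$ and $\sigma_n\to\infty$. If*
$$\liminf_{n\to\infty}\frac{\log\sigma_n}{\log(1/\delta_n)}\ge1,$$
*then for all admissible coefficients and all $f\in L^2(\Omega)$ the optimal solutions $(u^n,p^n)$ converge to $(U,0)$ strongly in $H^1\times L^2$. Otherwise there are admissible coefficients and an $f$ for which $u^n$ is unbounded in $H^1$, and so does not converge weakly.*

PROOF: In the first case $\rho_n=\delta_n^{1/3-o(1)}$ and $\Lambda_n=\delta_n^{-o(1)}$, so Theorem 2.4 applies. In the second case $\sigma_n\le\delta_n^{-\alpha}$ along a subsequence, for some $\alpha\in(0,1)$. Along it $\Lambda_n\ge\delta_n^{-(1-\alpha)/4}$, and we apply Theorem 3.1(b) to this subsequence. □

**Remark 3.4.** The values $\delta=10^{-5}$ and $\sigma=200001$ used in [6] satisfy $\delta\sigma\ge1$, so they lie on the convergent side of the threshold.

## 4. The three dimensional version

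In this section, we show that the planar convergence results have no analogue for $d=3$. Points are written $(x,s,y)$.

**4.1. Adjoint states with small traces.** We call a function $\xi$ and a vector field $J=(J^x,J^s,J^y)$ an *elliptic pair* with constant $K\ge2$ if $|\nabla\xi|^2+|J|^2\le KJ\cdot\nabla\xi$. In that case put
$$A=\mathrm{Id}-\frac{\nabla\xi\otimes\nabla\xi}{|\nabla\xi|^2}+\frac{J\otimes J}{J\cdot\nabla\xi},\tag{4.1}$$
with $A=\mathrm{Id}$ where $\nabla\xi=0$. Then $A\nabla\xi=J$. The matrix $A$ is symmetric and nonnegative, its trace is at most $K+2$, and its determinant is at least $1/K$. Hence it is uniformly elliptic.

Let $m(x)=(1+x^2)^{-2}$ and, for $D\ge1$, let $E_D(x)=\exp\big(-7D(1-\chi(|x|/D))\big)$. An *envelope* is a smooth positive function $E(x)$ with $|E'|+|E''|\le C_0E$. The absolute constant $C_0$ is chosen so that every $E_D$ is an envelope.

A *layer* with weight $w(x)$ and constant $K$ is a piecewise smooth elliptic pair on a slab $y_0\le y\le y_1$ such that:

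- $\operatorname{div}J=0$ in the sense of distributions;
- $\xi\in C^{1,1}$ and $|\xi|+|\nabla\xi|+|\nabla^2\xi|\le Kw$;
- $J^s=\xi_s=0$ for $s\in\pi\mathbb Z$, and $J^y=\xi_y$ on both faces.

Its *data* on a face are the values of $(\xi,J^y)$. Layers with matching data can be glued.

**Lemma 4.1.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For every integer $N\ge3$ there are $L\ge1$ and $K$ such that, for every envelope $E$, there exist two layers with weight $w=E(x)m(Lx)$, constant $K$ and top data $(1,1)\,w\cos s$:*

*(i) one on $1/N\le y\le1$, with bottom data $\kappa\,(1,N)\,E(x)m(NLx)\cos Ns$;*

*(ii) one on $0\le y\le1$, with bottom data $(1/2,0)\,w\cos s$.*

The essential point is that the loss $\kappa$ does not depend on $N$.

PROOF: For a function $W(x,y)$, a planar field $j=(j_1,j_2)$ and an integer $l\ge1$, the pair
$$\xi=W\cos ls,\qquad J=\big(j_1\cos ls,\ -l^{-1}(\operatorname{div}j)\sin ls,\ j_2\cos ls\big)\tag{4.2}$$
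satisfies $\operatorname{div}J=0$ and $J\cdot\nabla\xi=(j\cdot\nabla W)\cos^2ls+W(\operatorname{div}j)\sin^2ls$.

*Step 1: narrowing the profile.* On $-1\le y\le0$, let $\ell(y)$ be smooth and nonincreasing, equal to $N$ near $-1$ and to $1$ near $0$. Put $\gamma=-\ell'/\ell\ge0$ and $\zeta=L\ell x$. Use (4.2) with $l=N$ and
$$W=6^yE\,m(\zeta),\qquad j=2^yE\,m(\zeta)\Big(\frac{\gamma\zeta}{L+\zeta^2},\ \ell\Big).$$
With $\varrho(\zeta)=\zeta^3m(\zeta)/(L+\zeta^2)$, differentiation gives
$$\operatorname{div}j=2^yE\ell\,(m\log2-\gamma\varrho')+j_1E'/E,$$
$$j\cdot\nabla W=12^yE^2\ell\,(m^2\log6-\gamma\varrho m')+j_1WE'/E .$$
Here $\varrho m'\le0$ and $|j_1|\le\gamma Em/\sqrt L$. Also $\varrho'\le3m/L$, because $(\zeta^3m)'=m\zeta^2(3-\zeta^2)/(1+\zeta^2)\le3m$. Fix $L$ so large that $\operatorname{div}j\gtrsim w$ and $j\cdot\nabla W\gtrsim w^2$. Since $|J|+|\nabla\xi|\lesssim w$, the pair is elliptic. Its data are $(1,1)\,w\cos Ns$ on top and $(1/6,N/2)\,E\,m(NLx)\cos Ns$ at the bottom.

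*Step 2: changing the frequency.* Use variables $(X,s,y)$ with $|y|\le2T+1$, where $T>1$. Put $\chi_T=\chi(|y|-2T+1)$ and
$$\alpha_1=\chi(y+2)e^{y-T},\qquad\alpha_2=\chi_Te^{2y},\qquad\alpha_3=\chi(2-y)e^{3y-T}.$$
For a positive function $\mu(X,y)$ define
$$\xi=\mu\,(\alpha_1\cos Ns+\alpha_2\cos X+\alpha_3\cos s),\qquad J=(-P_y,\,-Q_y,\,P_X+Q_s),$$
where $P=\mu\alpha_2'\sin X$ and $Q=\mu(N^{-1}\alpha_1'\sin Ns+\alpha_3'\sin s)$. Clearly $\operatorname{div}J=0$.

First let $\mu=1$. Since $\alpha_1=0$ for $y\ge0$ and $\alpha_3=0$ for $y\le0$,
$$J\cdot\nabla\xi=\alpha_1\alpha_1''\sin^2Ns+\alpha_2\alpha_2''\sin^2X+\alpha_3\alpha_3''\sin^2s+\xi_y^2 .$$
On each of the two intervals $1\le|y|\le2T$, the field $J$ is a constant positive diagonal matrix times $\nabla\xi$, and $J\cdot\nabla\xi\ge4e^{4y}\sin^2X$. On each of the three remaining intervals, one $\alpha_l$ is a pure exponential, while the others and their first two derivatives are $O(e^{-T}\alpha_l)$. There $J\cdot\nabla\xi=\alpha_l^2(l^2+O(e^{-T}))$, uniformly in $N$. Fix an absolute $T$ that makes this positive. Then the pair is elliptic, and $J\cdot\nabla\xi$ is bounded away from zero outside the set $Z=\{|y|<2T,\ |\sin X|<1/2\}$.

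Next let $\vartheta$ be smooth and $\pi$-periodic, with $\vartheta'=-1$ where $|\sin X|\le1/2$. Take $\mu=w(\epsilon X+\epsilon\chi_T\vartheta(X))$. Then $\nabla\mu=0$ on $Z$, and $|\nabla\mu|\lesssim\epsilon\mu$ everywhere. So $\mu^{-1}(\nabla\xi,J)$ is unchanged on $Z$ and changes by $O(\epsilon)$ elsewhere. For a small fixed $\epsilon$ the pair remains elliptic.

Put $x=\epsilon X$ and multiply the first component of $J$ by $\epsilon$. Divide $\xi$ by $\alpha_3(2T+1)$ and $J$ by $3\alpha_3(2T+1)$. The data become $(1,1)\,w\cos s$ on top and $\kappa_0(1,1/3)\,w\cos Ns$ at the bottom, where $\kappa_0=e^{-8T-4}$.

*Step 3: gluing.* Multiply $\xi$ and $J$ of Step 1 by $\kappa_0$ and $\kappa_0/3$, and place that pair under the pair of Step 2. This gives the data in (i) with $\kappa=\kappa_0/6$. An increasing substitution $y\mapsto\phi(y)$, with $J^x$ and $J^s$ multiplied by $\phi'$, preserves the data, ellipticity and $\operatorname{div}J=0$. Use such substitutions to move the two slabs to $[1/N,1/2]$ and $[1/2,1]$. On every face $\xi_y$ is a positive constant multiple of $J^y$, so the end slopes of $\phi$ can be chosen to make $\xi_y=J^y$. Then $\xi\in C^{1,1}$, and the bounds on its derivatives follow from the formulas.

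For (ii), use (4.2) with $l=1$, $W=\frac12(1+y^2)w$ and $j=(\epsilon w',yw)$, where $\epsilon>0$ is fixed so that $\epsilon|w''|\le w/2$. Then $J$ is a uniformly elliptic diagonal matrix times $\nabla\xi$. □

We now stack these layers. To *rescale $l$ times* means to replace $(\xi,J)$ by $\kappa^l(\xi,N^lJ)(N^l\,\cdot)$. For $0\le l<n$, take layer (i) with envelope $E(N^{-l}\cdot)$ and rescale it $l$ times. Below these put layer (ii) with envelope $E(N^{-n}\cdot)$, rescaled $n$ times. The data match, and we obtain a pair $\mathcal S(n,E)$ on $0\le y\le1$. On $y=0$ it has $J^y=\xi_y=0$ and
$$\xi=\tfrac12\kappa^nE(x)\,m(N^nLx)\cos N^ns .\tag{4.3}$$

To *localize* $\mathcal S(n,1)$, continue it to $y\ge1$ by $\xi=y\chi(y)m(Lx)\cos s$ and $J=\nabla\xi$, and set
$$\hat\xi=\chi(|x|-1)\,\xi,\qquad\hat J=\chi(|x|)J+(1-\chi(|x|))\nabla\hat\xi .$$
The ellipticity condition is convex in $J$, so this pair is elliptic. For $|x|\ge1$, the $l$th layer and two derivatives of its $\xi$ are $O(N^{2l}m(N^lx))=O(1)$. Hence $|\operatorname{div}\hat J|\lesssim1$, uniformly in $n$.

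Let $\Theta_j=8\pi j^2$. Since $\sum12/\Theta_j<1$, there are points $x_j$ such that the boxes $\{|x-x_j|<6/\Theta_j,\ 0<s<1,\ |y|<4/\Theta_j\}$ are disjoint and lie in $\Omega\cap\{|y|<1/2\}$. We call $\Theta_j(x-x_j,s,y)$ the *box coordinates*. Read a localized pair in these coordinates and define $A$ by (4.1) in the upper half of the box. Put $A=\mathrm{Id}$ outside the upper halves of the boxes. Then $\hat\xi$ becomes an adjoint state on $\Omega_1$, with a source of size $O(j^4)$ supported in the box.

Finally, give $H^1(\Omega_1)\times H^1(\Omega_2)$ the inner product $a$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of $H^1(\Omega)$. Extend functions on $\Omega_1$ by zero. If $f$ is supported in $\Omega_1$ and $\Xi$ is the adjoint state with source $f$, then $U=\Xi-\Pi\Xi$. Moreover, $\Pi v$ has the same jump on $\Gamma_0$ as $v$. Thus, for $v\in H^1(\Omega_1)$,
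$$\mathcal F_1(v)=-a[\Pi\Xi,\Pi v],\qquad\|\Pi v\|_1\gtrsim\|v\|_{H^{1/2}(\Gamma_0)} .\tag{4.4}$$
If the trace of $v$ has the form $h(x)\cos l\pi s$, the last norm is $\gtrsim l^{1/2}\|v\|_{\Gamma_0}$.

**4.2. A lower bound for arbitrary controls.** In the plane, the proof of Theorem 2.4 gives Robin data of size $G$ with error $O(G^{-2})$, for all large $G$. In space no exponent is valid for all coefficients, however the Robin data are computed.

**Theorem 4.2.** *Let $d=3$ and $0<\eta\le1$. There are admissible coefficients with $\mathbf b=0$ and an $f\in L^\infty(\Omega)$ such that all solutions of (2.1) satisfy*
$$\|u_1-U\|_{\Omega_1}+\|p_1\|_{\Gamma_1}\gtrsim(1+\|g_1\|_{\Gamma_0})^{-\eta}.$$
*In particular, the optimal solution satisfies $\|u-U\|_0+\|p\|_\Gamma\gtrsim\delta^{\eta/2}$.*

PROOF: Choose $N$ with $N^{-\eta/4}<\kappa^2$. Place the localization of $\mathcal S(n,1)$ in the $n$th box, and denote the adjoint state and its source by $\xi_n$ and $\psi_n$. By (4.3) and (4.4),
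$$\sup|\psi_n|+\|\xi_n\|_1\lesssim n^4,\qquad\|\xi_n\|_{\Gamma_0}\lesssim N^{-n/2},\qquad\|\Pi\xi_n\|_1\gtrsim\kappa^n .$$

Let $f=\sum\epsilon_nn^{-6}\psi_n$ and $\Xi=\sum\epsilon_nn^{-6}\xi_n$. As in Bang's lemma [3], choose the signs $\epsilon_n=\pm1$ to maximize $a[\Pi\Xi,\Pi\Xi]$. This is possible by compactness. Reversing one sign cannot increase the maximum, so
$$|\mathcal F_1(\xi_n)|\ge\epsilon_na[\Pi\Xi,\Pi\xi_n]\ge n^{-6}a[\Pi\xi_n,\Pi\xi_n]\gtrsim n^{-6}\kappa^{2n}.$$

Take $v=\xi_n$ in (2.2), and use $\|q_1\|_{\Gamma_0}\lesssim1+\|p_1\|_{\Gamma_1}+\|g_1\|_{\Gamma_0}$ and $n^{-10}\kappa^{2n}\gtrsim N^{-\eta n/4}$. We obtain, with some $C\ge1$ and for all $n$,
$$N^{-\eta n/4}\le C\big(\|\tilde u_1\|_0+\|p_1\|_{\Gamma_1}+N^{-n/2}(1+\|g_1\|_{\Gamma_0})\big).$$
Choose the least $n$ with $N^{n/4}\ge2C(1+\|g_1\|_{\Gamma_0})$. The last term is then absorbed on the left, which proves the first claim. For the optimal solution we have $\|g_1\|_{\Gamma_0}\lesssim\delta^{-1/2}$, which proves the second. □

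**4.3. Divergence for every choice of parameters.** We shall use the Hölder stability of the Cauchy problem. Let
$$\mathcal O=\{-1<s<2\}\cap\big(\{-1<x<4,\ \tfrac32<y<2\}\cup\{3<x<4,\ 0<y<2\}\big).$$
Let $\Sigma$ be its face in $\{y=0\}$, and let $G=(0,1)^2\times(\frac85,\frac95)$. Suppose that $A^\sharp$ is symmetric, elliptic and Lipschitz, that $-\operatorname{div}A^\sharp\nabla v=F$ in $\mathcal O$, and that $v\in H^1(\mathcal O)$ has zero flux on $\Sigma$. Then
$$\|v\|_G\le C\epsilon^{\theta_0}(\epsilon+\|v\|_{\mathcal O})^{1-\theta_0},\qquad\epsilon=\|v\|_\Sigma+\|F\|_{\mathcal O},\tag{4.5}$$
where $C$ and $\theta_0\in(0,1)$ depend only on the ellipticity and Lipschitz bounds. This follows from [1, Theorem 1.7], which gives the same estimate with the $H^{1/2}$ norm of $v$ on a smaller portion of $\Sigma$ in place of $\|v\|_\Sigma$. By local $H^2$ regularity and interpolation, that norm is $\lesssim\epsilon^{2/3}(\epsilon+\|v\|_{\mathcal O})^{1/3}$.

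**Theorem 4.3.** *Let $d=3$, $\delta_n\to0$ and $\sigma_n\to\infty$. There are admissible coefficients with $\mathbf b=0$ and an $f\in L^2(\Omega)$ such that $\limsup_n\|u^n\|_1=\infty$.*

PROOF: Suppose first that $\sigma_n\le\delta_n^{-1/2}$ infinitely often. For these indices $\Lambda\ge\delta^{-1/8}$. Extend the example of Section 3.3, with $\nu=1/60$, independently of $s$ and with unit conductivity in the $s$ direction. The comparison controls have the same cost as before. The right side of (3.3) gains only the term $\Phi(r)r\|p\|_\Gamma$ from the faces $s=0,1$, and for $r=\rho$ this is $O(R/R')$. Hence $\|u\|_1\gtrsim\delta^{-1/40}\|f\|_0$, and uniform boundedness applies as before.

We may therefore assume $\sigma\ge\delta^{-1/2}$. By the argument following (3.1), it suffices to work in one fixed box and to obtain $\|f\|_0\lesssim1$ and $\|\tilde u\|_1\to\infty$, with ellipticity bounds independent of $\delta$ and of the box. We use box coordinates, and other constants may depend on the box.

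*Step 1: a layer with a Lipschitz part.* For large $D$ and $0\le y\le3D$, put $\alpha=\chi(y/D-1)\chi(2-y/D)$ and
$$W=e^{y-3D}\,m(Lx)^{1-\alpha}\,m(x/D)^{\alpha}\,E_D(x)^{\chi(y/D-1)} .$$
Since $0\le\log(m(x/D)/m(Lx))\le4\log(LD)$ and $\chi'\le0$, we have $1/2\le W_y/W\lesssim1$ and $|W_x|\lesssim W$. Use (4.2) with $l=1$, taking $j=\nabla W$ for $D\le y\le2D$ and $j=(0,W)$ elsewhere.

In the outer thirds $J\cdot\nabla\xi=WW_y\ge W^2/2$. In the middle third $W=e^{y-3D}w_D(x)$, where $w_D=m(x/D)E_D$, and
$$J=A^\sharp(x/D)\nabla\xi,\qquad A^\sharp(x/D)=\operatorname{diag}\big(1,\ 1+w_D''(x)/w_D(x),\ 1\big).$$
As a function of $X=x/D$, the quotient $w_D''/w_D$ equals $49\chi'(|X|)^2+O(1/D)$ in $C^1(\mathbb R)$. So $A^\sharp$ has absolute ellipticity and Lipschitz bounds, and the exponent $\theta_0$ in (4.5) is absolute.

We have obtained a layer with weight $m(x/D)$ and a constant independent of $D$. Its data are $(1,1)\,m(Lx)\cos s$ on top and $e^{-3D}(1,1)\,E_D\,m(Lx)\cos s$ at the bottom.

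*Step 2: the coefficient.* Fix $N$ with $N^{\theta_0/2}>\kappa^{-168}$. Let $k$ be the least integer with $N^{-4k}\le\delta$, and define $D$ and $r$ by $e^{-D}=\kappa^{24k}$ and $r=DN^{-k}$. Then
$$\gamma:=(\delta+1/\sigma)^{1/2}\lesssim r,\qquad r^{\theta_0/2}\lesssim e^{-7D}.\tag{4.6}$$

Put the layer of Step 1 on top of $e^{-3D}\mathcal S(7k,E_D)$, and rescale the result $k$ times. Above it put the $k$ layers of type (i) of $\mathcal S(k,1)$, raised by $3r$. Localize as before, with the continuation at the top also raised by $3r$. We obtain an elliptic pair $(\hat\xi,\hat J)$ supported in $\{|x|\le3,\ y\le3\}$. Since $N^{2k}r^4\lesssim1$, both $\hat\xi$ and $\psi=-\operatorname{div}\hat J$ are uniformly bounded. By (4.3) and (4.4),
$$\|\hat\xi\|_{\Gamma_0}\lesssim N^{-4k}\le\delta,\qquad\|\Pi\hat\xi\|_1\gtrsim\kappa^{8k}e^{-3D}=e^{-10D/3}.\tag{4.7}$$

Define $A$ by (4.1), except that $A=A^\sharp(x/r)$ on
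$$\mathcal Z=\{|x|<6,\ 0<y<2r\}\setminus\{|x|\le2r,\ y\le\tfrac32r\}.$$
The identity $\hat J=A\nabla\hat\xi$ can now fail only where $|x|>2r$ and $y<2r$. There the envelope equals $e^{-7D}$, so $|\hat J|+|\nabla\hat\xi|\lesssim N^ke^{-8D}m(x/r)$. The $L^2$ norm of this bound over that set is $\lesssim De^{-8D}$. Hence
$$|a_1[v,\hat\xi]-[\psi,v]_{\Omega_1}|\lesssim e^{-7D}\|v\|_1\quad\forall v\in H^1(\Omega_1).\tag{4.8}$$

*Step 3: the target.* Let $U_0$ be the target belonging to the source $\psi$, and set $U=\chi(|x|-2)\chi(|y|-2)U_0$. The matrix $A$ acts as the identity on the gradient of this cutoff. Therefore $U$ is the target of a source $f$ with $\|f\|_0\lesssim1$. On the support of $\hat\xi$ we have $U=U_0$ and $f=\psi$, so the cutoff does not change $\mathcal F_1(\hat\xi)$. By (4.8), the adjoint state with source $\psi$ is within $O(e^{-7D})$ of $\hat\xi$ in $H^1$. Thus (4.4) and (4.7) give
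$$|\mathcal F_1(\hat\xi)|\gtrsim e^{-20D/3}.\tag{4.9}$$

*Step 4: the optimal value.* Let $\zeta$ be any adjoint state on $\Omega_1$, with source $F$, such that $\|F\|_0+\gamma^{-1}\|\zeta\|_{\Gamma_0}\le1$. By (2.4) and (4.6),
$$\|\zeta\|_{\{y<2r\}}\lesssim r,\qquad r^{-1/2}\|\zeta\|_{\Gamma_0}+r\|F\|_0\lesssim r^{1/2}.$$
Extend $\zeta$ and $\mathcal Z$ by even reflection in the two $s$-faces. Cover the band $\mathcal B=\{|x|<5,\ \frac85r<y<\frac95r\}$ by horizontal translates of $rG$ for $x>0$ and by their mirror images for $x<0$. The corresponding copies of $r\mathcal O$ lie in $\mathcal Z$ and have bounded overlap. Apply (4.5) to each copy after scaling, and sum the squares using Hölder's inequality. This gives
$$r^{-1}\|\zeta\|_{\mathcal B}\lesssim r^{\theta_0/2}.$$

Let $\phi=\chi(|x|-3)\chi(5y/r-7)$. Testing the equation of $\zeta$ with $\phi^2\zeta$ yields
$$\|\phi\zeta\|_1^2\lesssim\|\zeta\nabla\phi\|_0^2+\|F\|_0\|\zeta\|_{\{y<2r\}}\lesssim r^{\theta_0}.$$
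Since $U$ and $f$ vanish for $|x|>4$, we have $|\mathcal F_1(\zeta)|=|\mathcal F_1(\phi\zeta)|\lesssim r^{\theta_0/2}$. The same argument applies on $\Omega_2$, where $A=\mathrm{Id}$.

Lemma 2.1 now gives controls with $p=0$ and $\|\tilde u\|_0+\gamma\|q\|_{\Gamma_0}\lesssim r^{\theta_0/2}$. Their interface terms in $\mathcal E$ are $\lesssim\gamma^2(1+\|q\|_{\Gamma_0}^2)$. By (4.6), $V\lesssim e^{-7D}$.

*Step 5: conclusion.* For the optimal solution, take $v=\hat\xi$ in (2.2). By (2.3) and (4.6)–(4.9),
$$e^{-20D/3}\lesssim\|\tilde u_1\|_0+e^{-7D}\|\tilde u_1\|_1+\|p_1\|_{\Gamma_1}+\delta\|q_1\|_{\Gamma_0}\lesssim e^{-7D}\big(1+\|\tilde u_1\|_1\big).$$
Thus $1+\|\tilde u_1\|_1\gtrsim e^{D/3}$, which tends to infinity as $\delta\to0$. □
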